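\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ALG}{Z^{ALG}}
\newcommand{\OPT}{Z^{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\len}{\operatorname{len}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Online TSP with Small Predictions: A Tight Asymptotic Ratio of $3/2$
for Randomized Algorithms in Doubling and Minor-Free Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a prediction say before it helps to plan a route online? We
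study this question for the online traveling salesman problem (OLTSP) with
release times in a service area of radius $D$, allowing an additive term
proportional to $D$ in the competitive guarantee.

We give a randomized polynomial-time algorithm that uses no prediction.
Against an oblivious adversary, its expected completion time is at most
$(3/2+\eps)$ times the optimum plus $CD$, in every metric of bounded doubling
dimension and in every graph excluding a fixed minor. The constant $C$ depends
only on $\eps$ and on the dimension or the minor. The best earlier ratio without
predictions was $2$. We then show that $3/2$ cannot be improved, in the unit
square or in planar graphs, even by a perfectly accurate prediction of $o(n)$
bits about the $n$ requests. In contrast, $O(n)$ bits give $1+\eps$. The upper
and lower bounds of $3/2$ extend to multiple servers.
\end{abstract}

\section{Introduction}
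An online algorithm must act before it has seen its whole input. A
learning-augmented algorithm also receives a forecast, and is judged both when
the forecast is right and when it is wrong~\cite{LV21,PSK18}. For routing, a
forecast can range from a single number, such as the time of the last order of
the day, to a list of all future requests. The former is easy to learn, while
the latter is rarely available. Hu, Wei, Li, Chung and Liao~\cite{HWLCL22}
raised the question of which predictions online routing needs, and described it
as a trade-off between performance and the difficulty of learning. We determine
what small predictions can achieve when a server works for a long time in a
bounded area, as a courier does during a day in a city.

Let $\ALG$ and $\OPT$ be the online and the optimal completion times, and let
$D$ be the radius of the area around the origin. Inputs are fixed in advance,
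so the adversary is oblivious.

\begin{definition}[Asymptotic ratio]\label{def:ratio}
An algorithm is \emph{asymptotically $\alpha$-competitive} on a class of spaces
if there is a constant $C$ such that $\E[\ALG]\le\alpha\OPT+CD$ for every space
in the class and every input. The \emph{asymptotic ratio} of the class is the
infimum of the achievable $\alpha$.
\end{definition}

\begin{definition}[Consistency and robustness]
An algorithm with a prediction is \emph{$\alpha$-consistent} if the inequality
of Definition~\ref{def:ratio} holds whenever the prediction is correct, and
\emph{$\alpha$-robust} if it holds for every prediction.
\end{definition}

For a single bounded space, this is the usual competitive ratio with an
additive constant. Most work on the OLTSP uses the \emph{strict} ratio, with
$C=0$. Strict upper bounds carry over to our setting, but strict lower bounds
need not.

\medskip\noindent\textbf{The OLTSP.}
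Requests arrive over time at points of a metric space. A unit-speed server must
visit each of them after its arrival and return to the origin as early as
possible. Ausiello et al.~\cite{AFLST01} proved that the deterministic strict
ratio is $2$, and Ascheuer et al.~\cite{AKR00} obtained about $2.65$ in
polynomial time in general metrics. Chen et al.~\cite{CDLW19} studied
randomized algorithms on the line. Their strict lower bound of $3/2$ does not
transfer to our setting, since an interval has asymptotic ratio $1$. Jaillet
and Wagner~\cite{JW08} gave a $2$-competitive algorithm for several servers and
proved asymptotic optimality under stochastic assumptions. We know of no
published algorithm without predictions that beats $2$ on worst-case inputs in
a planar region, even with randomization and an additive term.

\medskip\noindent\textbf{The OLTSP with Predictions.}
The known ways to go below $2$ in such spaces predict every request. Hu et
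al.~\cite{HWLCL22} and Bernardini et al.~\cite{BLMMSS22} predict all arrival
times and positions. Other work predicts all
positions~\cite{BEHX23,BEGHLSX23,GLS23}, which gives strict ratio $3/2$ in
general metrics when they are correct~\cite{BEHX23}. Smaller predictions have
not passed $2$. Hu et al.\ showed that the last arrival time cannot do so
deterministically in the strict sense. Liang et al.~\cite{LLLS25} predict one
bit per schedule, and their consistency approaches $2$ from above.

\medskip\noindent\textbf{Our Contributions.}
Our main result is an algorithm that needs no prediction at all.
\begin{enumerate}
\item For every $\eps>0$ there is a randomized algorithm that is asymptotically
$(3/2+\eps)$-competitive on spaces of bounded doubling dimension and on graphs
excluding a fixed minor (Theorem~\ref{thm:main}). This includes bounded convex
regions of $\mathbb{R}^d$ for fixed $d$, and planar road networks. The algorithm
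knows $D$ and the dimension or minor, and can be run in polynomial time
(Corollary~\ref{cor:poly}).
\item Every compact geodesic doubling space has randomized asymptotic ratio
exactly $1$ or exactly $3/2$, according to whether its optimal tours have
bounded length (Corollary~\ref{cor:dichotomy}). For the unit square the ratio
is $3/2$.
\end{enumerate}
We also show that small predictions cannot improve on this algorithm.
\begin{enumerate}
\item In the unit square and on planar graphs, no randomized algorithm with a
prediction of $o(n)$ bits has consistency below $3/2$ (Theorem~\ref{thm:lower}).
The order is tight, since $O(n\log(1/\eps))$ bits give consistency $1+\eps$
(Proposition~\ref{prop:linear}).
\item On planar graphs, the deterministic asymptotic ratio remains $2$ even
when $n$ and the last arrival time are known (Proposition~\ref{prop:star}).
\end{enumerate}
In the unit square and on planar graphs, small predictions therefore offer no
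trade-off between consistency and robustness. Both have optimal value $3/2$,
and one algorithm approaches both. Section~\ref{sec:fleet} extends this to
multiple servers, a direction proposed in~\cite{HWLCL22}.

The additive term is essential to all of these statements. We do not improve
the strict ratio, and our constant $C$ is exponential in a polynomial of
$1/\eps$.

\section{Preliminaries}
We fix the notation, record two bounds on the optimum, and describe the
predictions and spaces under study.

\subsection{The OLTSP}
The input is a sequence $\X=(x_1,\dots,x_n)$ of requests $x_i=(t_i,p_i)$, with
arrival times $t_1\le\dots\le t_n$ and positions $p_i$ in a space $(M,d)$. The
server starts at the origin $o$ and can travel between two points in time equal
to their distance. In a graph, requests appear at vertices and $d$ is the
shortest-path distance. Every point, or every vertex, is within distance $D$ of
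$o$. Unless stated otherwise, we scale so that $D=1$.

For a finite set $S$ of points or requests, let $f(S)$ be the length of a
shortest closed tour through $o$ and $S$, ignoring arrival times. We call
$f(S)$ the \emph{cost} of $S$. The function $f$ is monotone and subadditive. If
$\mu(S)$ is the length of a minimum spanning tree of $S\cup\{o\}$, then
$\mu(S)\le f(S)\le2\mu(S)$.

The optimal server visits the requests that arrive after time $t$ during
$[t,\OPT]$. Joining the first of them to the origin gives
\begin{equation}\label{eq:opt}
f(\X)\le\OPT,\qquad
f(\{x_i:t_i>t\})\le\OPT-t+1\quad(0\le t\le\OPT).
\end{equation}

\subsection{Prediction Models and Metric Spaces}
A \emph{prediction of size $b(n)$} is a string of at most $b(n)$ bits handed to
the algorithm at time $0$. The correct string may be any function of the whole
input. Size $o(n)$ covers the number of requests, the last arrival time and the
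optimal cost to $O(\log n)$ bits each. It also covers a table of request counts
over $o(n/\log n)$ cells of space and time.

A space is \emph{$\lambda$-doubling} if every ball can be covered by $\lambda$
balls of half the radius. Balls $B(z,r)$ are closed. A graph is
\emph{$K_h$-minor-free} if it has no $h$ disjoint, connected, pairwise adjacent
vertex sets. Edge lengths are arbitrary positive numbers. Planar graphs are
$K_5$-minor-free.

We remark that cyclic service of subregions is classical in stochastic vehicle
routing~\cite{BvR91}, where the demand distribution is known. The difficulty
here is to build a suitable partition online for an arbitrary input. We use
patching and portals as in Arora~\cite{Arora98} and Talwar~\cite{Talwar04}, the
ball separator of Har-Peled and Mendel~\cite{HM06}, an adaptation of the
separator argument of Alon, Seymour and Thomas~\cite{AST90}, and Bird's cost
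shares~\cite{Bird76}. Our lower bounds repeat requests at served points, an
idea from~\cite{AFLST01}. The general theme that sublinear advice is often no
stronger than randomization is developed by Mikkelsen~\cite{Mik16}.

\section{Predict with Few Bits}\label{sec:lower}
We begin with the limits of small predictions. The hard input consists of many
separate sites and $K$ stages. In stage $j$, each site is requested
independently with probability $1/j$. The last request of a site then falls in
a uniformly random stage, which keeps the optimal server evenly busy.

An online server that works on a site in stage $j$ has done useful work only if
the site is never requested again. Whatever it has observed, this has
probability $j/K$, so about half of its work is lost. The loss is concentrated
enough to survive a union bound over all short predictions.

\begin{theorem}\label{thm:lower}
For every $\eps>0$ there is $c>0$ such that no randomized algorithm with a
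prediction of size $cn$ is $(3/2-\eps)$-consistent in the Euclidean unit
square. The same holds on the class of planar graphs.
\end{theorem}

Without predictions, all that the argument needs is the existence of long tours.

\begin{theorem}\label{thm:compact}
Let $M$ be a compact geodesic space in which $f$ is unbounded. Then the
randomized asymptotic ratio of $M$ is at least $3/2$.
\end{theorem}

Two simple facts complete the picture. The first adapts a construction
of~\cite{AFLST01}, and shows that randomization is needed on planar graphs. The
second shows that linear size is enough to pass $3/2$.

\begin{proposition}\label{prop:star}
On the class of stars, no deterministic algorithm that is given $n$ and $t_n$
has consistency below $2$.
\end{proposition}

\begin{proposition}\label{prop:linear}
In every space of radius $D$ and for every integer $K\ge2$, a correct
prediction of size $n\lceil\log_2K\rceil$ allows a deterministic algorithm to
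finish by time $(1+1/K)\OPT+2KD$.
\end{proposition}

\section{Route without Predictions}\label{sec:upper}
The idea is to give each request one of $k$ colors and to serve the colors in
round robin. Suppose that, for every $t$, each color carries a $1/k$ share of
the cost of the requests arriving after $t$. Then each turn takes at most about
$\OPT/k$. Consider time $\OPT$, when all requests have arrived. The color served
$j$ turns ago has pending requests only from the last $j\OPT/k$ time units. By
\eqref{eq:opt}, these cost about $j\OPT/k^2$. Summing over $j$ shows that about
$\OPT/2$ work remains.

The task is thus to find such a coloring. Coloring requests independently
fails, because a random half of a dense set can cost as much as the whole set.
A fixed partition of the space also fails, because all requests may fall in one
part. We instead maintain a partition that follows the input.

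\subsection{Splitting a Region}\label{sec:split}
The geometry enters through one property: a costly set can be cut into two
substantial parts, and the cut does little harm to any tour fixed in advance.

\begin{definition}[Splittable space]
Let $\kappa\ge1$, and let a constant $C_\delta>0$ be given for each $\delta>0$.
A space is \emph{splittable} with these constants if, for every $\delta>0$ and
every finite $A\subseteq M$ with $\mu(A)\ge C_\delta$, there is a random set
$B\subseteq M$ such that
\begin{itemize}
\item[(S1)] always $f(A\cap B)\ge\mu(A)/\kappa$ and
$f(A\setminus B)\ge\mu(A)/\kappa$;
\item[(S2)] $\E[f(S\cap B)+f(S\setminus B)]\le(1+\delta)f(S)+C_\delta$ for
every finite $S\subseteq M$.
\end{itemize}
\end{definition}

The distribution of $B$ depends on $A$ but not on $S$. This matters because $S$
will contain requests that have not yet arrived.

\begin{lemma}\label{lem:doubling}
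Every $\lambda$-doubling space of radius $1$ is splittable, with constants
depending only on $\lambda$.
\end{lemma}

\begin{lemma}\label{lem:minor}
Every $K_h$-minor-free graph of radius $1$ is splittable, with constants
depending only on $h$.
\end{lemma}

\subsection{Coloring the Requests}\label{sec:color}
Suppose that requests come in $m$ batches $Y_1,\dots,Y_m$, and that we are given
an upper bound $L$ on the cost of their union $Y$. Write $Y_{\le j}$ and
$Y_{\ge j}$ for the unions of the first and the last batches.

Algorithm~\ref{alg:cluster} groups the requests into cheap clusters. When a
region becomes too costly, it is split and its cluster is closed. A closed
cluster may overlap later clusters, so we might pay twice for the same part of
the space. To control this, the splitting threshold grows by a large factor
$\Lambda$ from one batch to the next. A cluster is then closed only when new
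requests have made its own cost negligible.

For an accuracy $\eta\in(0,1)$, set
\[
\Lambda=\frac{8\kappa m}{\eta},\qquad
\theta_j=\frac{\eta L}{2}\Lambda^{j-m},\qquad
H=1+\Bigl\lceil\frac{4\kappa m\Lambda^{m-1}}{\eta}\Bigr\rceil,\qquad
\delta=\frac{\eta^2}{4mH}.
\]
Let $L_0$ be the least $L$ for which $\theta_1\ge C_\delta$ and
$\delta L\ge C_\delta$.

\begin{algorithm}[ht]
\caption{\textsc{Cluster}}\label{alg:cluster}
\begin{algorithmic}[1]
\Require A bound $L\ge L_0$, and batches $Y_1,\dots,Y_m$ given one at a time.
\State Start with the single region $M$ and an empty cluster for it.
\For{$j=1,\dots,m$}
  \While{some region $R$ has $\mu(Y_{\le j}\cap R)>\theta_j$}
    \State Sample $B$ for the set $A=Y_{\le j}\cap R$ and the parameter $\delta$.
    \State Close the cluster of $R$. Its requests stay in it.
    \State Replace $R$ by $R\cap B$ and $R\setminus B$, each with a new empty cluster.
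  \EndWhile
  \State Add each request of $Y_j$ to the cluster of its region.
\EndFor
\end{algorithmic}
\end{algorithm}

By (S1), every split separates two known requests, so there are at most $|Y|$
splits on any input.

\begin{lemma}\label{lem:cluster}
In a splittable space, let the batches be fixed and let
$L\ge\max\{L_0,f(Y)\}$. With probability at least $1-\eta$, every cluster $U$
has $f(U)\le\eta L$, and
\[
\sum_U f(U\cap Y_{\ge j})\le f(Y_{\ge j})+\eta L\qquad\text{for all }j.
\]
\end{lemma}

Given $k$, $m$ and $\beta\in(0,1)$, the procedure \textsc{Color} runs
\textsc{Cluster} with $\eta=\beta^3/(9km)$ and gives each cluster an independent
uniform color from $\{1,\dots,k\}$. If $L<L_0$, it gives all requests color $1$.

\begin{lemma}\label{lem:color}
Under the assumptions of Lemma~\ref{lem:cluster}, with probability at least
$1-\beta$ the following holds for all $j$ and all colors: the requests of that
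color in $Y_{\ge j}$ have cost at most $f(Y_{\ge j})/k+\beta L$.
\end{lemma}

\subsection{The Algorithm}\label{sec:alg}
\textsc{Color} handles a bounded number of batches and needs a bound on their
cost. A rough prediction of $\OPT$ would provide both. We replace this
prediction by very long epochs with a random offset, so that a single epoch is
likely to contain the whole interval $[\eps\OPT,4\OPT]$.

Fix $\eps\in(0,1/20]$ and set
\[
k=\lceil1/\eps\rceil,\quad Q=6k+10,\quad
m=\Bigl\lceil\frac Q\eps\Bigl(1+\log_{1+\eps}\frac4\eps\Bigr)\Bigr\rceil,\quad
\Gamma=(1+\eps)^m,\quad \beta=\frac{\eps}{Q\Gamma}.
\]
The times $(1+\eps)^j$, for $j=0,1,2,\dots$, are called \emph{checkpoints}. An
epoch $[s,\Gamma s)$ that starts at a checkpoint contains exactly $m$ of them.

\begin{algorithm}[ht]
\caption{\textsc{Color-and-Cycle}}\label{alg:main}
\begin{algorithmic}[1]
\Require The accuracy $\eps$ and the splitting constants of the space.
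\State Draw $u$ uniformly from $\{0,\dots,m-1\}$ and wait until time $(1+\eps)^u$.
\For{each epoch $[s,\Gamma s)$, where $s=(1+\eps)^u\Gamma^i$ and $i=0,1,\dots$}
  \State Abandon the current tour and be at the origin at time $s+3$.
  \State Start a fresh run of \textsc{Color} with $L=\Gamma s$. At each checkpoint of
  the epoch, give it all arrived requests that it has not yet seen, whether
  served or not.
  \State From time $s+3$, give turns to the colors $1,\dots,k,1,\dots$ in cyclic
  order. In a turn, follow a $(1+\eps)$-approximate tour through the unserved
  requests that have this color at the start of the turn. If the tour is
  shorter than $1$, wait until the turn has lasted $1$.
\EndFor
\end{algorithmic}
\end{algorithm}

Three time units suffice to finish the current leg of a tour and return to the
origin. A checkpoint is processed before a turn that starts at the same time.
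Since served requests are also passed to \textsc{Color}, its input does not
depend on any random choice other than $u$.

\begin{theorem}\label{thm:main}
In every splittable space of radius $D$, and in particular in every
$\lambda$-doubling space and every $K_h$-minor-free graph of radius $D$,
\textsc{Color-and-Cycle} satisfies
\[
\E[\ALG]\le(3/2+10\eps)\OPT+CD
\]
on every input. The constant $C$ depends only on $\eps$ and the splitting
constants, and hence only on $\eps$ and $\lambda$ or $h$ in the two special
cases.
\end{theorem}

\begin{corollary}\label{cor:poly}
For fixed $\eps$ and fixed $\lambda$ or $h$, asymptotic ratio $3/2+11\eps$ is
achieved on these two classes by a randomized algorithm whose decisions take
polynomial time.
\end{corollary}

\begin{corollary}\label{cor:dichotomy}
The randomized asymptotic ratio of a compact geodesic doubling space is $1$ if
$f$ is bounded, and $3/2$ otherwise.
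\end{corollary}

\section{Extension to Multiple Servers}\label{sec:fleet}
Suppose that both the algorithm and the optimum have $q$ servers, which start at
the origin. The cost is the time at which all requests are served and all
servers are back. The coloring is unchanged apart from the bound $L$, and the
servers share the tour of each turn. The details are in
Appendix~\ref{app:fleet}.

\begin{theorem}\label{thm:fleet}
Theorem~\ref{thm:main} holds for $q$ servers, with a constant $C$ independent of
$q$. Theorem~\ref{thm:lower} holds for every fixed $q$.
\end{theorem}

\section{Conclusion}
Up to an additive term proportional to the radius, the randomized ratio of the
OLTSP is $3/2$ in the unit square and on planar graphs. Predictions improve on
it only when they carry a constant number of bits per request.

Several questions remain. We do not know whether $3/2$ is achievable in all
bounded metrics, since our coloring relies on splittability. We have not
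determined the deterministic asymptotic ratio of the unit square, which lies
between $3/2$ and $2$. It would also be useful to reduce the additive constant
to a polynomial in $1/\eps$.

\appendix

\section{Missing Proofs in Section~\ref{sec:lower}}
For integers $K\ge2$ and $N$, a \emph{site system} consists of a number $w>0$,
finite sets $P_1,\dots,P_N$ called sites, and pairwise disjoint open zones
$\Omega_1,\dots,\Omega_N$, such that
\begin{itemize}
\item[(L1)] $f(\bigcup_{i\in I}P_i)\le|I|w+Nw/K^2$ for every
$I\subseteq\{1,\dots,N\}$;
\item[(L2)] every trajectory that visits all points of $P_i$ spends time at
least $(1-1/K)w$ in $\Omega_i$.
\end{itemize}

\begin{lemma}\label{lem:sites}
Fix $K$. For every site system there is a random input with at most
$1+K\sum_i|P_i|$ requests and the following property. For any collection of at
most $2^{N/K^3+1}$ deterministic online algorithms, with probability $1-o(1)$ as
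$N\to\infty$, we have $\OPT\le(1+2/K)Nw$ and every algorithm in the collection
has cost at least $(3/2-5/(2K))Nw$.
\end{lemma}

\begin{proof}
Let $\tau=Nw/K$, and let stage $j$ be the interval $[(j-1)\tau,j\tau)$ for
$j=1,\dots,K$. At the start of stage $j$, independently for each $i$, request
all points of $P_i$ with probability $1/j$. Also request the origin at time
$(K-1)\tau$. Let $\ell_i$ be the last stage in which $P_i$ is requested. Given
the requests of the first $j$ stages, the events $\{\ell_i\le j\}$ are
independent, and each has probability
\begin{equation}\label{eq:dead}
\prod_{j'=j+1}^K\Bigl(1-\frac1{j'}\Bigr)=\frac jK.
\end{equation}
In particular, $\ell_i$ is uniform on $\{1,\dots,K\}$.

\emph{The optimum.} By Hoeffding's inequality, with probability at least
$1-Ke^{-2N/K^4}$ each set $I_j=\{i:\ell_i=j\}$ has size at most $N/K+N/K^2$. By
(L1), the sites in $I_j$ then have a tour of length at most $(1+2/K)\tau$. Start
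this tour at time $(j-1)(1+2/K)\tau$, when all their requests have arrived. This
gives $\OPT\le(1+2/K)Nw$.

\emph{One algorithm.} For $j\le K-1$, let $y_{ij}$ be the smaller of $w$ and the
time spent in $\Omega_i$ during stage $j$. These numbers are determined by the
requests of the first $j$ stages. They satisfy $\sum_iy_{ij}\le\tau$ and
$\sum_iy_{ij}^2\le w\tau$. Put $G_j=\sum_{i:\ell_i\le j}y_{ij}$. Condition on the
first $j$ stages. By \eqref{eq:dead}, $G_j$ has mean at most $j\tau/K$, and
Hoeffding's inequality gives
\[
\Pr\bigl[G_j>(j+1)\tau/K\bigr]
\le\exp\Bigl(-\frac{2(\tau/K)^2}{w\tau}\Bigr)=e^{-2N/K^3}.
\]
If none of these events occurs, then $\sum_jG_j\le(1/2+1/(2K))Nw$.

Let $z_i$ be the time spent in $\Omega_i$ between $(K-1)\tau$ and completion.
All of $P_i$ must be visited after its last request, so (L2) gives
\[
z_i+\sum_{j=\ell_i}^{K-1}y_{ij}\ge(1-1/K)w.
\]
Capping $y_{ij}$ at $w$ does not affect this inequality. The algorithm cannot
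finish before $(K-1)\tau$, and the zones are disjoint. Hence
\[
\ALG\ge(K-1)\tau+\sum_iz_i
\ge2(1-1/K)Nw-\sum_jG_j\ge\Bigl(\frac32-\frac5{2K}\Bigr)Nw.
\]

\emph{All algorithms.} A union bound over stages and algorithms gives failure
probability at most $K\,2^{N/K^3+1}e^{-2N/K^3}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here we do not rescale the square, and $D\le2$. Let $a=2K^2$ and $g\ge4$. Divide
the square into $ag\times ag$ cells of side $\sigma=1/(ag)$, and group them into
$N=g^2$ blocks of $a\times a$ cells. A site consists of the cell centers of a
block, and its zone is the interior of the block. Put $w=a^2\sigma$, so that
$Nw=ag$.

Since $a$ is even, each site has a cycle of length $w$ through its points. A
serpentine tour from the origin through the lower left point of every site has
length at most $Na\sigma+4=g+4\le2g=Nw/K^2$. Inserting the cycles of the sites
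in $I$ proves (L1).

Consider consecutive first visits to two points of a site. They are at least
$\sigma$ apart in time. The server is in the zone for $\sigma/2$ after the first
and for $\sigma/2$ before the second. Its total time in the zone is therefore at
least $(a^2-1)\sigma\ge(1-1/K)w$, which proves (L2). Both arguments also apply to
the planar grid graph on the cell centers, with a corner as origin.

The input of Lemma~\ref{lem:sites} has $n\le5K^5N$. Put $c=1/(5K^8)$. Then there
are fewer than $2^{N/K^3+1}$ possible predictions. Fix the random choices of an
$\alpha$-consistent algorithm. Each prediction now defines a deterministic
algorithm, and the lemma applies to this collection. Let $\mathcal E$ be the
event that $\OPT\le(1+2/K)Nw$, which depends only on the input. Averaging over
the input and the random choices gives
\[
(1-o(1))\Bigl(\frac32-\frac5{2K}\Bigr)Nw
\le\E[\ALG\,\mathbf 1_{\mathcal E}]
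\le\alpha\Bigl(1+\frac2K\Bigr)Nw+CD.
\]
As $g\to\infty$, both $N$ and $Nw$ tend to infinity. Thus
$\alpha\ge(3/2-5/(2K))/(1+2/K)$, which exceeds $3/2-\eps$ for large $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
There is a point $z$ such that $f$ is unbounded on every ball around $z$ of
positive radius. Otherwise, compactness and subadditivity would bound $f$ on all
of $M$.

Put $w=8K$, $\zeta=1/(2K)$ and $b_1=1$. Adding a point raises $f$ by at most
$2$. So, given $b_i$, we can choose a finite
$P_i\subseteq B(z,b_i)\setminus\{z\}$ with $w-2\le f(P_i)\le w$. Let $a_i>0$ be
the distance from $z$ to $P_i$, and define
\[
\Omega_i=\{p:\zeta a_i<d(z,p)<2b_i\},\qquad b_{i+1}=\zeta a_i/2.
\]
The zones are disjoint, and (L1) follows from subadditivity.

For (L2), consider consecutive first visits to $p,p'\in P_i$. If the server stays
in $\Omega_i$ between them, it spends at least $d(p,p')$ there. Otherwise it
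spends at least $(1-\zeta)d(z,p)$ before first leaving the zone, and at least
$(1-\zeta)d(z,p')$ after last entering it. In both cases it spends at least
$(1-\zeta)d(p,p')$ in the zone. A path through $P_i$ has length at least
$f(P_i)-2$, so the total is at least $(1-\zeta)(w-4)\ge(1-1/K)w$.

We have obtained site systems with fixed $w$ and arbitrarily large $N$. The
averaging argument of the previous proof finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:star}]
Take a star with center $o$ and $N$ leaves at distance $1$. Request all leaves
at time $0$. For $j=1,\dots,N$, the server visits at most one leaf during
$[2j-2,2j)$. At time $2j$, request that leaf, or the origin if there is none.
Thus $n=t_n=2N$ for every algorithm.

Every leaf has a request that is not served before time $2N$, so $\ALG\ge4N-1$.
Now sort the leaves by their last request. At most $N-j+1$ leaves are requested
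at or after time $2j$, so the $i$th leaf is last requested by time $2i$. Visiting
it at time $2i+1$ gives $\OPT\le2N+2$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Divide $[0,\OPT]$ into $K$ equal windows. The prediction lists, in order of
arrival, the window in which a fixed optimal route serves each request. The
requests of window $j$ have all arrived by time $j\OPT/K$, and the list tells
the algorithm when this has happened. Their cost is at most $\OPT/K+2D$. Serve
the windows in order, each as soon as it is complete and the server is free. By
induction, window $j$ is finished by time $(j+1)\OPT/K+2jD$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}

\subsection{Missing Proofs in Section~\ref{sec:split}}
We use two standard tools. The first turns cost into additive weights.

\begin{lemma}[Bird~\cite{Bird76}]\label{lem:bird}
Root a minimum spanning tree of $A\cup\{o\}$ at $o$. Give each point of
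$A\setminus\{o\}$ the length of the edge to its parent as its weight $\omega$,
and give all other points weight $0$. Then $\omega(A)=\mu(A)$, and
$\omega(A')\le\mu(A')\le f(A')$ for all $A'\subseteq A$. In particular, each
point has weight at most $1$.
\end{lemma}

\begin{proof}
Replace the parent edges of the points in $A'$ by a minimum spanning tree of
$A'\cup\{o\}$. The result still connects $A\cup\{o\}$. Hence
$\omega(A)\le\omega(A)-\omega(A')+\mu(A')$.
\end{proof}

The second divides a tour between the two sides of a cut.

\begin{lemma}[Patching]\label{lem:patch}
Let $W$ be a closed walk through $S\cup\{o\}$, viewed as a cyclic sequence of
points. Let $\Pi$ be a set of points that contains $o$ and meets every stretch
of $W$ between a point of $S\cap B$ and a point of $S\setminus B$, ends
included. If a connected network of length $T$ contains $\Pi$, then
\[
f(S\cap B)+f(S\setminus B)\le|W|+4T.
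\]
\end{lemma}

\begin{proof}
Cut $W$ at all its visits to $\Pi$. The interior of a piece meets at most one of
$S\cap B$ and $S\setminus B$. Assign the piece to that side, or to either side if
it meets neither. For each side, its pieces together with the network form a
connected multigraph containing $o$ and all points of that side. All vertices of
odd degree lie in the network, so doubling a subset of the network's edges makes
every degree even. An Euler tour costs at most the length of the pieces plus
$2T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:doubling}]
Put $\kappa=2\lambda^3$. Choose an integer $p\ge0$ with $4\cdot2^{-p}\le\delta$,
and put $C_\delta=\max\{2\kappa,4\lambda^{p+2}\}$. Take the weights of
Lemma~\ref{lem:bird}. Among the balls $B(z,r)$ with $z\in A$ and weight at least
$\mu(A)/\kappa$, choose one with the smallest radius. Since $\mu(A)/\kappa\ge2$,
we have $r>0$. Let $B=B(z,\rho)$, where $\rho$ is uniform in $[r,2r]$.

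\emph{(S1).} The ball $B(z,2r)$ is covered by $\lambda^3$ balls of radius $r/4$.
Each of them that meets $A$ lies in a ball of radius $r/2$ centered in $A$, and
so has weight less than $\mu(A)/\kappa$. Therefore
$\mu(A)/\kappa\le\omega(B)\le\mu(A)/2$, and Lemma~\ref{lem:bird} gives (S1).

\emph{(S2).} Let $W$ be an optimal tour of $S$. Consecutive points $v,v'$ of $W$
are separated by $B$ with probability at most $d(v,v')/r$. Let $\Pi$ consist of
$o$ and, for each separated pair, its point inside $B$. Then
$\E|\Pi\setminus\{o\}|\le f(S)/r$.

Cover $B(z,2r)$ by $\lambda^{p+2}$ balls of radius $2^{-p-1}r$. In each ball that
meets $\Pi$, join one point of $\Pi$ to $o$ and the others to that point. This
network has expected length at most $\lambda^{p+2}+2^{-p}f(S)$.
Lemma~\ref{lem:patch} gives (S2).
\end{proof}

For graphs we need a separator made of a few short trees and a sparse set of
edges. The next proof adapts the argument of~\cite{AST90}.

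\begin{lemma}\label{lem:separator}
Let $G=(V,E)$ be a connected $K_h$-minor-free graph with edge lengths $\len$ and
nonnegative vertex weights $\omega$, and let $\Delta>0$. There is a random pair
$\Sigma\subseteq V$, $F\subseteq E$ such that
\begin{itemize}
\item[(i)] $\Sigma$ is the vertex set of at most $h$ trees in $G$, each of length
at most $h\Delta$;
\item[(ii)] every component of $G-\Sigma-F$ has weight at most $\omega(V)/2$;
\item[(iii)] $\Pr[e\in F]\le2h\len(e)/\Delta$ for every edge $e$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix numbers $y_e\ge0$ for $e\in E$, and put $\xi=\sum_ey_e\len(e)/\Delta$. We
construct a pair satisfying (i), (ii) and $y(F)\le2h\xi$. This suffices: apply
the minimax theorem to the finite game in which one player picks a pair
satisfying (i) and (ii), the other picks an edge $e$, and the payoff is
$\mathbf 1[e\in F]-2h\len(e)/\Delta$.

Call a vertex set \emph{heavy} if its weight exceeds $\omega(V)/2$. We may assume
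that $\omega(V)>0$. We maintain a heavy connected set $X$ and disjoint connected
sets $J_1,\dots,J_\nu\subseteq V\setminus X$ with these properties.
\begin{itemize}
\item The sets $X,J_1,\dots,J_\nu$ are pairwise adjacent. Hence $\nu\le h-2$.
\item Every edge leaving $X$ ends in some $J_i$.
\item Each $J_i$ is marked \emph{short} or \emph{sparse}. A short set is spanned
by a tree of length at most $h\Delta$. For a sparse set, the edges between $J_i$
and $X$ have $y$-weight at most $\xi$.
\end{itemize}
Initially $X=V$ and $\nu=0$.

In one step, let $N_i$ be the set of vertices of $X$ adjacent to $J_i$, and let
$g_i$ be the distance from $N_i$ within $G[X]$. For $\rho\in[0,\Delta)$, consider
the edges $vv'$ of $G[X]$ with $g_i(v)\le\rho<g_i(v')$. For a uniform $\rho$,
their expected $y$-weight is at most $\xi$. Choose $\rho_i$ for which this edge
set $F_i$ has $y(F_i)\le\xi$.

If $G[X]-\bigcup_iF_i$ has no heavy component, stop. Otherwise let $Y$ be its
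heavy component. For each $i$, either $g_i\le\rho_i$ throughout $Y$ or
$g_i>\rho_i$ throughout $Y$. There are two cases.

\emph{Case 1: $g_i>\rho_i$ on $Y$ for some $i$.} Let $X'$ be the component
containing $Y$ of the subgraph induced by $\{v\in X:g_i(v)>\rho_i\}$. Add
$X\setminus X'$ to $J_i$. The enlarged set is connected. Indeed, each vertex with
$g_i\le\rho_i$ reaches $N_i$ through such vertices, and every other component of
the induced subgraph is adjacent to such a vertex. Since $N_i\cap X'=\emptyset$,
all edges between the enlarged set and $X'$ belong to $F_i$. Mark it sparse.

\emph{Case 2: $g_i\le\rho_i$ on $Y$ for all $i$.} Take any vertex of $Y$ and join
it to every $N_i$ by shortest paths in $G[X]$. This gives a tree of length at most
$h\Delta$. Its vertex set $J_{\nu+1}$ is adjacent to every $J_i$, and we mark it
short. If $G[X]-J_{\nu+1}$ has no heavy component, stop. Otherwise let $X'$ be
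its heavy component.

In both cases, replace $X$ by $X'$ and discard the sets $J_i$ that are not
adjacent to $X'$. The properties are preserved and $X$ becomes smaller, so the
process stops.

At that point, let $\Sigma$ be the union of the short sets. Let $F$ consist of the
current sets $F_i$ and the edges between $X$ and the sparse sets. Then (i) holds
and $y(F)\le2h\xi$. Each component of $G-\Sigma-F$ lies inside $X$ or is disjoint
from it. Those inside are not heavy by the stopping rule. Those outside are not
heavy because $X$ is. This proves (ii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:minor}]
Put $\kappa=4$, $\Delta=8h/\delta$ and $C_\delta=4(h^2\Delta+h)$. Sample
$(\Sigma,F)$ using the weights of Lemma~\ref{lem:bird}. Joining each tree to the
origin gives a connected network of length at most $C_\delta/4$ that contains
$\Sigma\cup\{o\}$. Hence
\[
\omega(\Sigma)\le f(A\cap\Sigma)\le C_\delta/2\le\mu(A)/2.
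\]
The components of $G-\Sigma-F$ thus have total weight at least $\mu(A)/2$, and
each has weight at most $\mu(A)/2$. Some union $B$ of them therefore has weight
between $\mu(A)/4$ and $\mu(A)/2$: take one component of weight at least
$\mu(A)/4$ if there is one, and otherwise add components one at a time. This
gives (S1).

For (S2), view an optimal tour $W$ of $S$ as a walk in $G$. It can pass between
$B$ and its complement only through $\Sigma$ or $F$. Let $\Pi$ consist of $o$,
$\Sigma$, and one endpoint of each edge of $F$ used by $W$. Join these endpoints
to the origin. By (iii), the resulting network has expected length at most
$C_\delta/4+2hf(S)/\Delta$. Lemma~\ref{lem:patch} gives (S2).
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:color}}
\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
For $S\subseteq Y$, let $\Phi(S)=\sum_Rf(S\cap R)$, summed over the current
regions. Initially $\Phi(S)=f(S)$. By subadditivity, splits never decrease
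$\Phi(S)$.

\emph{The overhead of the first $H$ splits.} Fix $j$ and take $S=Y_{\ge j}$. The
batches are fixed, so the earlier random choices determine the next region $R$
to be split, and also the set $S\cap R$. By (S2), the conditional expected
increase of $\Phi(S)$ is at most
\[
\delta f(S\cap R)+C_\delta\le2\delta L.
\]
The first $H$ splits therefore increase $\Phi(S)$ by at most
$2H\delta L=\eta^2L/(2m)$ in expectation. Apply Markov's inequality and a union
bound over $j$. With probability at least $1-\eta$,
\begin{equation}\label{eq:phi}
\Phi(Y_{\ge j})\le f(Y_{\ge j})+\eta L/2\qquad\text{for all }j
\end{equation}
as long as at most $H$ splits have been made. Assume this event from now on. In
particular, $\Phi(Y)\le2L$ during this period.

\emph{The number of splits.} By (S1), every region $R$ created during batch $j$
has $f(Y\cap R)\ge\theta_j/\kappa$. At any moment of the batch, the number of
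current regions created in it is at least the number of splits made in it. So,
while \eqref{eq:phi} holds, batch $j$ has at most $2\kappa L/\theta_j$ splits.
The total is at most $2\kappa mL/\theta_1\le H-1$. An $H$th split would
contradict this bound. Hence it never occurs, and \eqref{eq:phi} holds
throughout.

\emph{The clusters.} At the end of batch $j$, every region satisfies
$f(Y_{\le j}\cap R)\le2\theta_j\le\eta L$. A cluster grows only at the end of a
batch, so every cluster has cost at most $\eta L$.

A nonempty cluster closed during batch $j$ belongs to a region that existed at the
end of batch $j-1$. Its cost is thus at most $2\theta_{j-1}$. Each split closes
one cluster, so all closed clusters together cost at most
\[
\sum_{j=2}^m\frac{2\kappa L}{\theta_j}\cdot2\theta_{j-1}
\le\frac{4\kappa mL}{\Lambda}=\frac{\eta L}2.
\]
The remaining clusters lie in distinct final regions. They contribute at most
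$\Phi(Y_{\ge j})$ to the sum in the lemma, and \eqref{eq:phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:color}]
Condition on a clustering that satisfies Lemma~\ref{lem:cluster}. The colors are
independent of it. Fix $j$ and a color, and put $a_U=f(U\cap Y_{\ge j})$. By
subadditivity, the cost to be bounded is at most the sum of $a_U$ over the
clusters of that color. This sum has mean at most $f(Y_{\ge j})/k+\eta L$ and
variance at most $\sum_Ua_U^2\le2\eta L^2$. By Chebyshev's inequality, it exceeds
its mean by more than $\beta L/2$ with probability at most $8\eta/\beta^2$.
Finally, $\eta\le\beta/2$ and $\eta+8km\eta/\beta^2\le\beta$.
\end{proof}

\subsection{Missing Proofs in Section~\ref{sec:alg}}
Write $Z=\OPT$. For use in Appendix~\ref{app:fleet}, we allow each turn to last up
to $2$ longer than its tour. We first give a crude bound that holds for all random
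choices.

\begin{lemma}\label{lem:crude}
If $\bar Z\ge\max\{Z,\Gamma\}$, then always $\ALG\le Q\bar Z$. This remains true
if the tours are only $2$-approximate.
\end{lemma}

\begin{proof}
Each turn lasts at most $2Z+2\le3\bar Z$. The first epoch starts before $\Gamma$,
and there is a checkpoint in $[\bar Z,2\bar Z]$. From time $2\bar Z$ on, the
current epoch has therefore colored every request.

After that time, the algorithm finishes within any interval of length
$3+3(k+1)\bar Z\le(3k+4)\bar Z$ that lies in one epoch. Either
$[2\bar Z,(3k+6)\bar Z]$ is such an interval, or a new epoch starts in it. That
epoch lasts at least $2(\Gamma-1)\bar Z>(3k+4)\bar Z$. In both cases
$\ALG\le(6k+10)\bar Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Z_0=\max\{\Gamma/\eps,\,L_0,\,4k/\eps\}$. If $Z<Z_0$, then
Lemma~\ref{lem:crude} gives $\ALG\le QZ_0$, and we take $C=QZ_0$. Assume that
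$Z\ge Z_0$.

\emph{A good epoch.} The interval $(\eps Z,4Z]$ contains at most
$1+\log_{1+\eps}(4/\eps)$ checkpoints. Each starts an epoch with probability
$1/m$. So, with probability at least $1-\eps/Q$, none does. Fix such an offset.
The epoch $[s,L)$ containing $\eps Z$ then satisfies
\[
s\le\eps Z,\qquad 4Z<L\le\Gamma Z.
\]
Its batches are now fixed and contain all of $\X$, and
$L\ge\max\{L_0,f(\X)\}$. Hence Lemma~\ref{lem:color} applies. Assume that its
conclusion holds, which fails with probability at most $\beta\le\eps/Q$. We
analyze the epoch as if it never ended, and show that the algorithm finishes
before $4Z$.

\emph{Late requests are cheap.} Put $Z'=(1+\eps)Z+1\le(1+2\eps)Z$. Let $\X(t)$ be
the set of requests colored in this epoch strictly after time $t$. It is empty or
of the form $Y_{\ge j}$. We claim that, for every real $t$,
\begin{equation}\label{eq:late}
f(\X(t))\le\max\{Z'-t,0\}.
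\end{equation}
If $t<s$, then $f(\X(t))\le Z\le Z'-t$. If $t\ge(1+\eps)Z$, the set is empty,
because there is a checkpoint in $[Z,(1+\eps)Z]$. In the remaining case, the last
checkpoint at or before $t$ is later than $t/(1+\eps)\ge t-\eps Z$. All requests of
$\X(t)$ arrive after it, so \eqref{eq:opt} proves the claim.

\emph{The length of a turn.} Put
\[
\gamma=2\beta L+2,\qquad b=(1+\eps)Z'/k+\gamma.
\]
Then $k\gamma\le2k\eps Z/Q+2k\le\eps Z$, and $b>3$. Let
$\tau_1=s+3<\tau_2<\cdots$ be the starting times of the turns. For $i\le0$, define
$\tau_i=\tau_1-(1-i)b$, which is less than $s$.

Turn $i$ serves requests of one color, and all of them belong to
$\X(\tau_{i-k})$. Lemma~\ref{lem:color} therefore gives
\begin{equation}\label{eq:turn}
\tau_{i+1}-\tau_i\le\frac{1+\eps}{k}\,f(\X(\tau_{i-k}))+\gamma\le b
\qquad(i\ge1).
\end{equation}
Thus $\tau_{i+1}-\tau_i\le b$ for every integer $i$.

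\emph{The last cycle.} Let $i^*$ be the first index with $\tau_{i^*}\ge Z'$. Then
$i^*\ge2$ and $\tau_{i^*}\le Z'+b$. All requests are colored by this time, so the
turns $i^*,\dots,i^*+k-1$ finish the input.

For $j=1,\dots,k$, we have $\tau_{i^*-j}\ge Z'-jb$. By \eqref{eq:late} and
\eqref{eq:turn}, turn $i^*+k-j$ lasts at most $(1+\eps)jb/k+\gamma$. Summing,
\[
\ALG\le Z'+b+(1+\eps)\frac{k+1}2\,b+k\gamma
\le Z'+\frac{(1+\eps)(1+3/k)}2\,kb+k\gamma.
\]
Since $\eps\le1/20$, we have $kb\le(1+4.1\eps)Z$ and
$(1+\eps)(1+3/k)\le1+4.15\eps$. The middle term is thus at most $(1/2+5\eps)Z$,
and
\[
\ALG\le(3/2+8\eps)Z<4Z.
\]

The offset or the coloring fails with probability at most $2\eps/Q$. In that case
Lemma~\ref{lem:crude} gives $\ALG\le QZ$. Hence $\E[\ALG]\le(3/2+10\eps)Z$.
Undoing the scaling turns $C$ into $CD$. Lemmas~\ref{lem:doubling}
and~\ref{lem:minor} give the two special cases.
\end{proof}

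\begin{proof}[Proof of Corollary~\ref{cor:poly}]
\textsc{Cluster} makes at most $n$ splits per epoch, and its tests use only
minimum spanning trees. The ball in Lemma~\ref{lem:doubling} is found by trying
all centers and pairwise distances. The construction in Lemma~\ref{lem:separator}
takes polynomial time for each $y$. It is a separation oracle for the dual of the
linear program that describes the distribution. The ellipsoid method therefore
finds such a distribution with polynomial support, as in~\cite{CV02}.

For the tours we use two published results. For fixed $\eps$ and $h$, a
$(1+\eps)$-approximate tour through a given subset of the vertices of a
$K_h$-minor-free graph can be found in polynomial time~\cite{Le20}. For fixed
$\eps$ and $\lambda$, a randomized polynomial-time algorithm finds such a tour in
a $\lambda$-doubling metric with constant probability~\cite{BGK16}. In the
randomized case, repeat the $i$th call until its failure probability is at most
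$2^{-i}\eps/Q$, and keep the shortest of these tours and the double-tree tour.
Some call fails with probability at most $\eps/Q$. By Lemma~\ref{lem:crude}, this
adds at most $\eps$ to the ratio.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
If $f$ is bounded, repeatedly follow an optimal tour through the pending requests.
This finishes by time $t_n+2\sup f\le\OPT+2\sup f$. Otherwise, combine
Theorems~\ref{thm:compact} and~\ref{thm:main}.
\end{proof}

\section{The Problem with Multiple Servers}\label{app:fleet}
\begin{proof}[Proof of Theorem~\ref{thm:fleet}]
\emph{Upper bound.} Concatenating the $q$ optimal routes shows that \eqref{eq:opt}
holds with $f/q$ in place of $f$. Run \textsc{Color} with the bound $q\Gamma s$.
After division by $q$, Lemma~\ref{lem:color} holds for $f/q$ with error
$\beta\Gamma s$, as in the single-server case.

In each turn, cut the tour, of length $\ell$, into $q$ arcs of equal length. Each
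server goes to the first request of its arc, serves the arc, and returns from its
last request. The turn ends when all servers are back, so it lasts at most
$\ell/q+2$. The proofs of Lemma~\ref{lem:crude} and Theorem~\ref{thm:main} now
apply with $f/q$ in place of $f$, and give the same constant $C$.

\emph{Lower bound.} Use the grid sites with $K\ge q$, and shorten the stages to
length $\tau/q$. Assign each point of a site to a server that visits it after its
last request. The argument for (L2) shows that the servers together spend at least
$(a^2-q)\sigma\ge(1-1/K)w$ in the zone.

Define $y_{ij}$ and $z_i$ using the total time of all servers. A stage still offers
total time $\tau$, so the bound on $\sum_jG_j$ is unchanged. We obtain
\[
\ALG\ge\frac{(K-1)\tau+\sum_iz_i}{q}
\ge\Bigl(\frac32-\frac5{2K}\Bigr)\frac{Nw}q.
\]
Sharing each of the $K$ offline tours gives $\OPT\le(1+2/K)Nw/q+2KD$. The union
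bound and the averaging argument are as before.
\end{proof}

\end{document}
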